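# Convergence of Look-ahead in Bayesian Optimization: Minimax Rates and the Price of Procrastination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence rates for multi-step look-ahead Bayesian optimization (BO), for noise-free objectives in the reproducing kernel Hilbert space of the prior. With any discount factor below one, $k$-step expected improvement attains the minimax Matérn rate $n^{-\nu/d}$ up to logarithms, uniformly over all horizons $k\le\infty$. Without a discount, look-ahead can postpone its best evaluations. Over kernels for which greedy search reaches regret $r$ in about $r^{-a}$ evaluations, the rule that plans one point followed by a batch of $q$ has worst-case complexity $r^{-(q+1)a}$, up to logarithms. For undiscounted $k$-step look-ahead the exponent lies between $ka$ and $2^{k-1}a$. The upper bounds allow inexact acquisition functions.

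## 1 Introduction

BO maximizes an expensive function by fitting a Gaussian process (GP) and evaluating where an acquisition function is largest. Expected improvement (EI) scores only the next evaluation. Look-ahead acquisition functions score a plan of several evaluations, carry out the first, and plan again [6, 8, 15]. They are costly to compute, and Yang et al. [16] reduce this cost by multilevel Monte Carlo (MLMC). Their analysis concerns one acquisition problem. It leaves open how many black-box evaluations the outer loop needs, and how accurately each acquisition problem must be solved.

**We bound the number of black-box evaluations that look-ahead needs, from above and from below.**

The myopic case is well understood. For a Matérn kernel of smoothness $\nu$ in dimension $d$, Bull [1] showed that the minimax simple regret is of order $n^{-\nu/d}$, and that EI attains it up to logarithms when $\nu\le1$. Vazquez and Petit recently obtained this rate for EI at every $\nu$, as reported in [12]. For look-ahead, Yue and Al Kontar [17] give conditions under which rollout improves on its base policy. Takeno [11] proves a regret bound for a regularized one-step variance criterion. We know of no convergence rate for multi-step look-ahead EI, even with two steps. Frazier [4, §4.4] asks how such methods compare with myopic ones.

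The analysis of EI uses the fact that the chosen point has a large variance or a large predicted improvement. A look-ahead point may have neither, since it may only prepare later evaluations. Our findings are:

- **(i)** Any discount makes look-ahead minimax optimal up to logarithms, at every horizon (Theorem 1).
- **(ii)** Undiscounted look-ahead converges for every kernel, provided that it carries out its plan when the budget ends (Theorem 2).
- **(iii)** Its worst-case rate is polynomially slower than that of greedy EI, and the loss grows with the horizon (Theorem 3). For the 1EI+$q$EI rule used in [16], our two exponents match.

Finding (iii) resembles Komiyama's result [7] that Bayes-optimal best-arm identification can perform poorly on fixed instances.

Section 2 gives the intuition and the setting. Section 3 introduces the main tool, Section 4 states the results, and Section 5 lists open questions. Proofs are in the appendices.

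## 2 Bayesian Optimization with Look-ahead

### 2.1 Intuition and overview of results

Suppose that one point promises a large gain, and that many other evaluations would each refine its choice slightly. A two-step plan refines first and collects the gain second. After replanning it refines again, so the gain is not collected. A discount prevents this: waiting is worthwhile only if the value of the plan grows geometrically, which cannot last long.

The table gives the worst-case complexity of reaching regret $r$, up to logarithms, for kernels of width exponent $a$. Both notions are defined below. Matérn kernels have $a=d/\nu$.

| Method | Upper bound | Lower bound |
|---|---|---|
| Discounted $k$-step EI, $k\le\infty$ | $r^{-a}$ | $r^{-a}$ [1] |
| 1EI+$q$EI | $r^{-(q+1)a}$ | $r^{-(q+1)a}$ |
| Undiscounted $k$-step EI | $r^{-2^{k-1}a}$ | $r^{-ka}$ |

### 2.2 Detailed setting

#### 2.2.1 Gaussian process model

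Let $\mathcal X$ be a compact metric space. The surrogate $f$ is a GP with mean $\mu$, kernel $K$ and reproducing kernel Hilbert space $H$. The objective $g$ is observed without noise, starting from a nonempty finite data set $\mathcal D_0$.

**Assumption 1.** The paths of $f$ are continuous, $K(x,x)\le1$, and for some $R\ge1$,
$$\mathbb E\|f\|_\infty^2\le R^2,\qquad \|g-\mu\|_H\le R .$$

For data $\mathcal D$, let $P_{\mathcal D}$, $\mu_{\mathcal D}$, $K_{\mathcal D}$ and $\sigma_{\mathcal D}$ be the posterior law, mean, kernel and standard deviation. Let $M(\mathcal D)$ be the best observed value, and let $H_{\mathcal D}\subset H$ consist of the functions that vanish on the design. A subscript $t$ refers to the data $\mathcal D_t$ after $t$ steps. The regret is $r_t=\max g-M_t$.

Evaluating at $x$ gives a data set $\mathcal D^\xi$ with mean $\mu_{\mathcal D}+\xi e$, where
$$\xi=\xi(f)=\frac{f(x)-\mu_{\mathcal D}(x)}{\sigma_{\mathcal D}(x)},\qquad e=\frac{K_{\mathcal D}(\cdot,x)}{\sigma_{\mathcal D}(x)} .$$
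The innovation $\xi$ is standard normal under $P_{\mathcal D}$, and $\|e\|_\infty\le\|e\|_H=1$. If $\sigma_{\mathcal D}(x)=0$, we take $e=0$ and an independent standard normal $\xi$.

We measure the size of the kernel by
$$m(\delta)=\min\{m\ge1:\ \text{some subspace of }H\text{ of dimension}\le m\text{ is within }\delta\text{ of every }K(\cdot,x)\}.$$
This is finite, and at most the size of any design with $\sup\sigma_{\mathcal D}\le\delta$. The kernel has *width exponent* $a$ if $m(\delta)\le C\delta^{-a}$ for $\delta\le1$. On $[0,1]^d$, Matérn kernels have width exponent $d/\nu$ [13, Ch. 11].

#### 2.2.2 Acquisition functions

For a discount factor $\gamma\in[0,1]$, as in [8], put $v_0=0$ and define **$k$-step EI** by
$$\alpha_k(x;\mathcal D)=\mathbb E_{\mathcal D}\big[(f(x)-M(\mathcal D))_++\gamma\, v_{k-1}(\mathcal D^\xi)\big],\qquad v_k(\mathcal D)=\sup_x\alpha_k(x;\mathcal D).$$
Thus $\alpha_1$ is EI, and $k=\infty$ denotes the increasing limit. The **1EI+$q$EI** rule takes $\gamma=1$ and replaces $v_{k-1}$ by the best expected improvement of a batch of $q$ points.

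Every decision may fall short of the supremum of its acquisition function by a tolerance $\varepsilon\ge0$.

When $\gamma=1$, a run with budget $n$ finishes with an **end game**:

- For $k$-step EI, the last $k-1$ points are chosen by $\alpha_{k-1},\dots,\alpha_1$.
- For 1EI+$q$EI, the last $q$ points are a batch that maximizes expected improvement.

Fix an infinite run of the main rule, from which the end game branches off at the time set by the budget. The **complexity** $N(r)$ is the number of budgets whose final regret exceeds $r$. For a method without an end game, this is the number of evaluations needed to reach regret $r$.

Throughout, $0<\delta\le1/3$ and $L=\log(1/\delta)$. Constants $c,C>0$ depend only on $R$ and, when $\gamma=1$, on $k$ or $q$. In statements about a class of kernels they also depend on that class.

## 3 Quiet Steps

Let $e_t$ and $\xi_t$ belong to the step from $\mathcal D_t$ to $\mathcal D_{t+1}$. Call this step **$(\delta,\eta)$-quiet** if
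$$e_t=h_t+w_t,\qquad h_t\in H_{t+1},\quad \|h_t\|_H\le\eta,\quad \|w_t\|_\infty\le3\delta .$$
The part $w_t$ barely changes any reward. The part $h_t$ is barely detectable under the new posterior.

**Lemma 1.** *Let $0<\eta\le1$. Along any sequence of points, at most $2\eta^{-2}m(\delta)\log(1+\delta^{-2})$ steps are not $(\delta,\eta)$-quiet.*

The proof is a determinant argument in the spirit of [3, 10], run backwards in time.

Call two laws $P,Q$ **$(\tau,\omega)$-close** if $P(S)\le e^\tau Q(S)+\omega$ and $Q(S)\le e^\tau P(S)+\omega$ for all events $S$. This notion and its use for Gaussian shifts come from differential privacy [5].

**Lemma 2.** *Let $0<\tau\le1$, and let step $t$ be $(\delta,c\tau/L)$-quiet. Define*
$$T_tf=f-(\xi_t(f)-\xi_t(g))\,w_t ,$$
*with $T_tf=f$ if $e_t=0$. Under $P_t$:*

1. *$T_tf$ agrees with $g$ on the design of $\mathcal D_{t+1}$;*
2. *$\mathbb E_t\|T_tf-f\|_\infty^2\le C\delta^2$;*
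3. *the law of $(\xi_t,T_tf)$ is $(\tau,\delta^2)$-close to $N(0,1)\otimes P_{t+1}$.*

At a quiet step, the futures that the planner simulates are therefore nearly equivalent to the one that occurs. The number of steps at which Lemma 2 does not apply is at most
$$C\tau^{-2}m(\delta)L^3 .\tag{1}$$
Both lemmas hold for each realized design, so they apply to any selection rule.

## 4 Main Results

### 4.1 Discounted look-ahead

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma<1$. At time $t$ use $\alpha_{k_t}$, where $1\le k_t\le\infty$ and $k_{t+1}\ge k_t-1$. Let $0<r\le1$, $\delta=c(1-\gamma)r$ and $\varepsilon\le\delta$. Then $r_n\le r$ whenever*
$$n\ \ge\ C(1-\gamma)^{-3}\,m(\delta)\log^4(1/\delta).$$
*The constants depend only on $R$. In particular, for a Matérn kernel, fixed $\gamma$ and $\varepsilon=0$,*
$$r_n=O\big((\log^4n/n)^{\nu/d}\big)$$
*uniformly in the horizons.*

This covers fixed horizons, horizons cut off by the remaining budget, and the infinite-horizon optimal policy. No forced exploration is added. The proof is in Appendix B.

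**Remark 1.** Suppose that an estimator satisfies $\mathbb E\sup_x|\hat\alpha-\alpha|^2\le\varepsilon^2$ using $\tilde O(\varepsilon^{-2})$ samples, which is the form of the MLMC guarantee in [16, Theorem 1]. With high probability, the pointwise median of $O(\log n)$ independent copies is uniformly within $2\varepsilon$ at all $n$ steps. Its maximizers then have tolerance $4\varepsilon$. By Theorem 1, a whole Matérn run reaches regret $r$ with $\tilde O(r^{-2-d/\nu})$ samples.

### 4.2 Undiscounted look-ahead

**Theorem 2.** *Suppose Assumption 1 holds, $\gamma=1$ and $\varepsilon\le\delta$. Put $p=2^{k-1}$ for $k$-step EI, where $2\le k<\infty$, and $p=q+1$ for 1EI+$q$EI. For all but $Cm(\delta)L^C$ budgets, the final regret is at most $C(\delta L^C)^{1/p}$.*

*In particular, if $\varepsilon=0$, the final regret tends to zero as the budget grows. If also the width exponent is $a$, then for $r\le1/3$,*
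$$N(r)\le Cr^{-pa}\log^C(1/r).$$

The proof is in Appendix C. The next result, proved in Appendix D, shows that a polynomial loss does occur.

**Theorem 3.** *Fix $a>0$, $q\ge1$ and $k=q+1$. For every sufficiently small $r$ there is a prior on a finite domain, with $R\le C$ and $m(\delta)\le C\delta^{-a}$ for all $\delta\le1$, on which exact undiscounted $k$-step EI and exact 1EI+$q$EI both behave as follows.*

1. *For $g=\mu$, the final regret exceeds $r$ for every budget $q\le n\le cr^{-ka}$.*
2. *For another $g$ satisfying Assumption 1, the run without an end game has $r_n\ge1/2$ for every $n\le cr^{-ka}$.*

*The constants depend only on $a$ and $k$.*

Theorem 2 is thus sharp up to logarithms for 1EI+$q$EI, which includes two-step EI. For $q=2$, the choice in the main experiments of [16], the worst-case complexity is the cube of that of greedy EI. Without an end game there is no uniform rate over this class of kernels.

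Rough kernels need neither a discount nor an end game (Appendix E).

**Proposition 1.** *For a centered Matérn prior on $[0,1]^d$ with $\nu<1$, both exact undiscounted rules satisfy $r_n=O(n^{-\nu/d}\log^Cn)$ without an end game.*

## 5 Future Directions

Our results concern a fixed prior, exact observations and the worst-case objective. They are compatible with look-ahead doing better on average or at small budgets.

The kernels in Theorem 3 are built for the purpose and depend on $r$. We do not know whether undiscounted look-ahead is minimax optimal for Matérn kernels with $\nu\ge1$. For $k\ge3$, the gap between the exponents $k$ and $2^{k-1}$ is also open.

## Appendix A. Proofs of the Lemmas and Basic Estimates

### A.1 Posterior bounds

For data generated by $g$, the function $\mu_{\mathcal D}-\mu$ is an orthogonal projection of $g-\mu$. Hence
$$\|g-\mu_{\mathcal D}\|_H\le R,\qquad |g-\mu_{\mathcal D}|\le R\sigma_{\mathcal D},\qquad |\xi(g)|\le R,\qquad \|\mu_{\mathcal D}\|_\infty\le2R .$$
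The centered prior is the sum of the centered posterior and an independent centered process. Jensen's inequality then gives $\mathbb E_{\mathcal D}\|f\|_\infty^2\le16R^2$.

Let $\Phi$ be the standard normal distribution function. For any data and any $s\ge0$, restricting to $\{\xi\ge s\}$ gives
$$\alpha_1(x;\mathcal D)\ge\Phi(-s)\big(\mu_{\mathcal D}(x)+s\sigma_{\mathcal D}(x)-M(\mathcal D)\big).\tag{2}$$
For data generated by $g$, taking $s=R$ yields
$$v_1(\mathcal D)\ge\Phi(-R)\big(\max g-M(\mathcal D)\big).\tag{3}$$

### A.2 Proof of Lemma 1

Steps with $e_t=0$ are quiet. Discard them and consider any finite number of the remaining directions, which are orthonormal. Let $\Pi$ be the projection onto a subspace attaining $m(\delta)$. Let $A$ be the Gram matrix of the $e_t$ for the quadratic form
$$\mathcal Q(w)=\|w\|_H^2+\delta^{-2}\|\Pi w\|_H^2 .$$
The matrix $A-I$ is positive semidefinite, with rank at most $m(\delta)$ and norm at most $\delta^{-2}$. Gram–Schmidt orthogonalization, starting from the last vector, gives
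$$\prod_t(1+\iota_t)=\det A\le(1+\delta^{-2})^{m(\delta)},\qquad 1+\iota_t:=\min_{h\in\operatorname{span}(e_s:\,s>t)}\mathcal Q(e_t-h).$$
Let $h_t\in H_{t+1}$ attain the minimum, and put $w_t=e_t-h_t$. Since $h_t\perp e_t$,
$$\iota_t=\|h_t\|_H^2+\delta^{-2}\|\Pi w_t\|_H^2\ge0 .$$
If $\iota_t\le\eta^2$, then $\|h_t\|_H\le\eta$ and
$$|w_t(x)|=|\langle w_t,K(\cdot,x)\rangle|\le\|\Pi w_t\|_H+\delta\|w_t\|_H\le(1+\sqrt2)\delta .$$
Such a step is quiet. Every other step contributes at least $\log(1+\eta^2)\ge\eta^2/2$ to $\log\det A$. ∎

### A.3 Proof of Lemma 2

Write $\zeta=\xi_t(f)-\xi_t(g)$. Under $P_t$ we have $f=\tilde f+\zeta e_t$, where $\tilde f\sim P_{t+1}$ is independent of $\zeta$. Thus
$$T_tf=\tilde f+\zeta h_t,\qquad \|T_tf-f\|_\infty\le3\delta|\zeta| .$$
This proves the first two claims.

By the Cameron–Martin formula [2, §2.4], under either law in the third claim the log-likelihood ratio has the form $sZ\pm s^2/2$. Here $s=\zeta\|h_t\|_H$, and $Z$ is standard normal given $\zeta$. Outside an event of probability $\delta^2$, both $|\zeta|$ and $|Z|$ are at most $C\sqrt L$. The log-likelihood ratio is then at most $CL\|h_t\|_H\le\tau$ in absolute value. ∎

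### A.4 Close laws

The following two properties are standard [9] and immediate from the definition. Closeness is preserved when the same map is applied to both laws. If $j\tau\le1$, the ends of a chain of $j$ pairs of $(\tau,\omega)$-close laws are $(j\tau,3j\omega)$-close.

Let $P,Q$ be $(\tau,\omega)$-close with $\tau\le1$, and let $X$ have $L^2$ norm at most $B$ under both. Then
$$|\mathbb E_PX-\mathbb E_QX|\le2\tau\,\mathbb E_Q|X|+2B\sqrt\omega .\tag{4}$$
Indeed, $|P-Q|\le(e^\tau-1)Q+(P-e^\tau Q)_++(e^{-\tau}Q-P)_+$. The last two measures have mass at most $\omega$ and are dominated by $P$ and $Q$ respectively. Cauchy–Schwarz gives (4).

### A.5 Transferring policies

We use two kinds of value $V(\mathcal D)=\sup_\pi\mathbb E_{\mathcal D}Y_\pi(f)$. Let $M^{(i)}$ be the maximum of $f$ over the design and the first $i$ points chosen by the policy $\pi$.

- For $V=v_j$, the payoff is $Y_\pi=\sum_{i=1}^j\gamma^{i-1}(M^{(i)}-M^{(i-1)})\ge0$.
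- For the end-game value $V=U$, the policy makes $k-1$ sequential evaluations, or one batch of $q$ for 1EI+$q$EI. Its payoff is the final maximum.

For fixed evaluation points, each payoff is 2-Lipschitz in $f$ for the supremum norm, and is bounded by $2\|f\|_\infty$.

Given a known function $\varphi$, a policy can be fed the values of $f+\varphi$ in place of those of $f$. Its payoff on $f$ then differs from $Y_\pi(f+\varphi)$ by at most $2\|\varphi\|_\infty$. Taking $\varphi=(\xi-\xi')e$ shows that
$$|V(\mathcal D^\xi)-V(\mathcal D^{\xi'})|\le2|\xi-\xi'|.\tag{5}$$
The same shift, applied from a grid of values $\xi'$, gives near-optimal policies that depend measurably on $\xi$.

At a quiet step, take a $\delta$-optimal policy for $\mathcal D_t^\xi$ and shift it by $\varphi=(\xi-\xi_t(g))w_t$. Since $T_tf+\varphi=f$, the resulting policies $\pi^\xi$ satisfy
$$\mathbb E\,V(\mathcal D_t^\xi)\le\mathbb E_t\,Y_{\pi^\xi}(T_tf)+C\delta .\tag{6}$$

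## Appendix B. Proof of Theorem 1

Put $\tau=(1-\gamma)/4$ and $V_t=v_{k_t}(\mathcal D_t)\le8R$. Consider a step to which Lemma 2 applies. By its first two claims,
$$\alpha_1(x_{t+1};\mathcal D_t)\le M_{t+1}-M_t+C\delta .$$
By (6), the third claim and (4),
$$\mathbb E\,v_{k_t-1}(\mathcal D_t^\xi)\le(1+2\tau)\,v_{k_t-1}(\mathcal D_{t+1})+C\delta\le(1+2\tau)V_{t+1}+C\delta .$$
Since $\gamma(1+2\tau)\le1-2\tau$ and $\varepsilon\le\delta$,
$$V_t\le M_{t+1}-M_t+(1-2\tau)V_{t+1}+C\delta .$$
Iterate this over $J=\lceil L/\tau\rceil$ consecutive quiet steps and use (3):
$$\Phi(-R)\,r_t\le V_t\le r_t-r_{t+J}+C\delta/\tau .$$
Choose the constant in $\delta=c(1-\gamma)r$ so that the last term is at most $\Phi(-R)r/2$. If $r_t>r$, it follows that
$$r_{t+J}\le\big(1-\Phi(-R)/2\big)\,r_t .$$

Divide time into blocks of length $J$. The regret is nonincreasing and $r_0\le4R$, so at most $CL$ entirely quiet blocks begin with regret above $r$. The number of other blocks is bounded by (1). Multiplying by $J$ gives $C\tau^{-3}m(\delta)L^4$. ∎

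## Appendix C. Proof of Theorem 2

Both undiscounted rules maximize $\mathbb E\,U(\mathcal D^\xi)$ over the next point. Define the value of one additional evaluation by
$$G(\mathcal D)=\sup_x\mathbb E\,U(\mathcal D^\xi)-U(\mathcal D),\qquad G_i=G(\mathcal D_i)\in[0,C].$$
For each $i$, fix a $\delta$-optimal end-game policy at $\mathcal D_i$ and call its payoff $Y_i$. We show that $G_t$ is small for most $t$, and that the end game then succeeds.

### C.1 Competing policies

**Lemma 3.** *There is $1\le\Lambda\le CL^C$ with the following property. Let $S$ be a continuous affine map on $C(\mathcal X)$. Let $x'$ be a fixed point of $\mathcal X$, or the $l$-th point chosen by an end-game policy run on $Sf$. Then*
$$\mathbb E_i\,(f(x')-Y_i)_+\le\Lambda(G_i+\delta).$$

*Proof.* In the batch case $x'$ is deterministic. Evaluating $x'$ and then the batch defining $Y_i$ is an admissible plan, so the bound holds with $\Lambda=1$.

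In the sequential case, let $\mathcal D'$ be the random data after the policy defining $Y_i$. Appending an EI step gives a $k$-step plan, so
$$\mathbb E_i\,v_1(\mathcal D')\le G_i+\delta .$$
Given $\mathcal D'$, reveal the values of $Sf$ that determine $x'$, and then reveal $f(x')$. These are at most $k$ adaptively chosen affine measurements. Their innovations, padded with independent normals, form a standard normal vector $\zeta\in\mathbb R^k$ independent of $\mathcal D'$. Their nonzero directions are orthonormal in $H_{\mathcal D'}$. Bessel's inequality and (2) give
$$f(x')-Y_i\le\mu_{\mathcal D'}(x')+|\zeta|\sigma_{\mathcal D'}(x')-M(\mathcal D')\le\frac{v_1(\mathcal D')}{\Phi(-|\zeta|)} .$$
Since $1/\Phi(-s)\le C(1+s)e^{s^2/2}$, for $\ell\ge1$ the event $|\zeta|\le\ell$ contributes at most $C\ell^{k+1}(G_i+\delta)$. For $\ell=C\sqrt L$, its complement contributes at most $\delta$ by Cauchy–Schwarz. ∎

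### C.2 Quiet windows

**Lemma 4.** *Let $b=\lceil C_1\Lambda L\rceil$ and $\tau=c_1/(b\Lambda)$, with $C_1$ large and $c_1$ small. If Lemma 2 applies to all steps from time $t-b$ to time $t+b$, then $G_t\le Cb^2\delta$.*

*Proof.* We may assume $b\delta\le1/10$, since $G_t\le C$. All indices below lie in the window. Put
$$A_i=G_i+b\delta,\qquad T_{ij}=T_{j-1}\circ\dots\circ T_i ,$$
with $T_{ii}$ the identity.

*Comparing different times.* Under $P_i$, the function $T_{ij}f$ agrees with $g$ on the design of $\mathcal D_j$. By Section A.4, its law is $(2b\tau,6b\delta^2)$-close to $P_j$. The Gaussian variable $\xi_j(T_{ij}f)$ therefore lies in $[-1,1]$ with probability at least $c$, so its second moment is at most $C$. Summing the displacements gives
$$\big(\mathbb E_i\|T_{ij}f-f\|_\infty^2\big)^{1/2}\le Cb\delta .$$
In particular, all payoffs below have $L^2$ norm at most $C$.

Let $Y$ be the payoff of any end-game policy at $\mathcal D_j$. The maximum $Y(T_{ij}f)$ is attained at the best point of $\mathcal D_j$ or at one of the points chosen by the policy. Applying Lemma 3 to each of these gives
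$$\mathbb E_i\,(Y\circ T_{ij}-Y_i)_+\le C\Lambda A_i .\tag{7}$$

*The gain of one step.* Take $\pi^\xi$ from (6) at step $i$, and let $X=Y_{\pi^\xi}-Y_{i+1}$. Under $Q=N(0,1)\otimes P_{i+1}$ we have $\mathbb E_QX\le\delta$. Also $\mathbb E_QX_+\le C\Lambda A_{i+1}$, by (7) with both indices equal to $i+1$. Using (4) and $|X|=2X_+-X$,
$$\mathbb E_i\,X(\xi,T_if)\le(1-2\tau)\mathbb E_QX+4\tau\mathbb E_QX_++C\delta\le C\tau\Lambda A_{i+1}+C\delta .$$
The selection rule gives $\mathbb E\,U(\mathcal D_i^\xi)\ge\mathbb E_iY_i+G_i-\varepsilon$. Together with (6), this shows that $\Delta_i=Y_{i+1}\circ T_i-Y_i$ satisfies
$$\mathbb E_i\Delta_i\ge G_i-C\tau\Lambda A_{i+1}-C\delta .$$

*Summing the gains.* For $s\le i$, apply (4) again, and then (7):
$$\begin{aligned}\mathbb E_s[\Delta_i\circ T_{si}]&\ge(1+4b\tau)\,\mathbb E_i\Delta_i-8b\tau\,\mathbb E_i(\Delta_i)_+-Cb\delta\\&\ge A_i-\tfrac14(A_i+A_{i+1})-Cb\delta .\end{aligned}$$
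The last line holds when $c_1$ is small. Summed over $s\le i<u$, the left side telescopes to $\mathbb E_s[Y_u\circ T_{su}-Y_s]$, which is at most $C\Lambda A_s$ by (7). Hence
$$\sum_{i=s}^uA_i\le C_2\Lambda(A_s+A_u)+E,\qquad E=Cb^2\delta,\tag{8}$$
where $C_2\ge1$ does not depend on $C_1$.

We finish with Widman's hole-filling argument [14]. Let $\Sigma_j=\sum_{|i-t|\le j}A_i$. For $1\le j\le b$, (8) reads $\Sigma_j\le C_2\Lambda(\Sigma_j-\Sigma_{j-1})+E$, or
$$\Sigma_{j-1}-E\le\Big(1-\frac1{C_2\Lambda}\Big)(\Sigma_j-E).$$
Since $\Sigma_b\le Cb$, taking $C_1\ge C_2$ gives $G_t\le\Sigma_0\le E+Cb\delta$. ∎

### C.3 The end game

**Lemma 5.** *An end game started at $\mathcal D_t$ has final regret $\rho$ with $\rho^p\le C(G_t+\varepsilon)$.*

*Proof.* In the sequential case put $G^{(j)}=v_{j+1}-v_j\ge0$, so that $G=G^{(k-1)}$. If the next point is $\varepsilon$-optimal for $\alpha_j$, then using the same point in $\alpha_{j+1}$ gives
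$$\mathbb E\,G^{(j-1)}(\mathcal D^\xi)\le G^{(j)}(\mathcal D)+\varepsilon .$$
The integrand is nonnegative, and 4-Lipschitz in $\xi$ by (5). Let $y\le C$ be its value at the realized innovation $\xi(g)\in[-R,R]$. It is at least $y/2$ within distance $y/8$ of that point, so
$$y^2\le C\big(G^{(j)}(\mathcal D)+\varepsilon\big).$$
Iterate this $k-1$ times and apply (3) to $G^{(0)}=v_1$.

In the batch case, let $Y$ be the payoff of the chosen batch and let $x^*$ maximize $g$. Evaluating $x^*$ before the batch shows that
$$\mathbb E_t(f(x^*)-Y)_+\le G_t+\varepsilon .$$
The batch has at most $q$ innovations, and their realized vector has norm at most $R$. With probability at least $c\rho^q$, the random innovations are within $\rho/4$ of this vector. The batch values and the updated mean then differ from their realized versions by at most $\rho/4$. Given such innovations, $f(x^*)\ge g(x^*)-\rho/4$ with probability at least $\Phi(-R)$, and in that case $f(x^*)-Y\ge\rho/2$. The expectation is therefore at least $c\rho^{q+1}$. ∎

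By (1), the hypothesis of Lemma 4 fails for at most $Cb\tau^{-2}m(\delta)L^3\le Cm(\delta)L^C$ times $t$. At every other time, Lemma 5 gives $\rho^p\le Cb^2\delta$. This proves the first claim of Theorem 2. The others follow by taking $\delta=cr^p/\log^C(1/r)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Construction

Let $W$ be standard normal. We need a finite family $\mathcal B$ of affine functions on $\mathbb R$, containing $0$ and closed under reflection of the argument, such that
$$\phi(0)\le0,\quad \mathbb E\,\phi(W)_+\le1\quad(\phi\in\mathcal B),\qquad \beta:=\mathbb E\,\psi(W)\ge2q(k+2),$$
where $\psi=\max_{\phi\in\mathcal B}\phi$.

To obtain it, put $\phi_l(w)=(w-t_l)/\mathbb E(W-t_l)_+$. Choose $0<t_1<t_2<\cdots$ so far apart that $\mathbb E[\phi_l(W);\,t_l\le W<t_{l+1}]\ge1/2$. Take $0$, the first $4q(k+2)$ of these functions, and their reflections. The function $\psi$ is even, convex and nonnegative.

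Put $\rho=3r$, $\theta=(k\rho)^k$ and $J=\lfloor\theta^{-a}\rfloor$. Let $Z_1,\dots,Z_q,W_1,\dots,W_J$ be independent standard normals. The domain and the prior are given by
$$f(o)=0,\qquad f(u_j)=\theta W_j,\qquad f(z_{ij\phi})=Z_i+\theta\phi(W_j),\qquad f(x^*)=\rho+\frac1k\sum_{i=1}^qZ_i ,$$
for $i\le q$, $j\le J$ and $\phi\in\mathcal B$. We start from $\mathcal D_0=\{(o,0)\}$.

Here $m(\delta)\le q$ for $\delta\ge C\theta$, and $m(\delta)\le q+J$ always. Hence $m(\delta)\le C\delta^{-a}$. Also $\mathbb E\|f\|_\infty^2\le C$, since $\theta^2\log J$ is bounded. At the end we halve $f$, which gives $K(x,x)\le1$ and changes no decision.

Let $F=\max(0,Z_1,\dots,Z_q)$ and $\kappa=\mathbb P(Z_1=F)\ge1/(2q)$. Since $F-\frac1k\sum_iZ_i\ge\max_i|Z_i|/k$,
$$\mathbb E(f(x^*)-F)_+\le\rho\,(k\rho)^q\le\theta .\tag{9}$$

### D.2 The main rule always explores

Suppose that the data consist of $o$ and some, but not all, of the $u_j$, each with value zero. Consider the plan that evaluates a new $u_j$ and then the batch $z_{1j\phi},\dots,z_{qj\phi}$ with the best $\phi$. Its expected final maximum is at least
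$$\mathbb EF+\theta\beta q\kappa .\tag{10}$$
We claim that the final maximum $Y$ of any $k$-step policy that does not begin with a new $u_j$ satisfies
$$\mathbb EY\le\mathbb EF+\theta\big(k+1+\beta(q-1)\kappa\big)+o(\theta),\tag{11}$$
uniformly as $r\to0$. Since $\beta\kappa\ge k+2$, this is smaller than (10). Both rules must then choose a new $u_j$.

To prove (11), assume $\mathbb EY\ge\mathbb EF$. Say that $z_{ij\phi}$ has *type* $i$. Call an evaluation *extra* unless it is the first of some type. Define the bonus $B_t$ of evaluation $t$ as $\phi(W_j)$ at $z_{ij\phi}$, as $W_j$ at $u_j$, and as $0$ elsewhere.

As in Lemma 3, an adaptively chosen $|W_j|$ is at most the norm of a standard normal vector in $\mathbb R^k$. Thus $B=\max_t|B_t|$ has uniformly bounded moments. Random $O(\theta)$ terms below are meant in $L^2$.

**Reckless runs are rare.** Call a run *reckless* if, just before its last evaluation, either

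- two types are unsampled, or
- $x^*$ is unsampled and some type will remain unsampled.

In both cases some type $i$ is never sampled. In the first case let $i'$ be another unsampled type and put $\zeta=(Z_i-Z_{i'})/\sqrt2$. In the second put $\zeta=Z_i$. Given the past, $\zeta$ is standard normal and independent of the orthogonal component $Z'$ of $Z$.

If $|Z'|\le s$ and $\zeta\ge C(s+1)$, then $Z_i$ exceeds each of $0$, $\frac1k\sum_lZ_l$ and the other coordinates by at least $1$. In that case $Y\le F-1+\rho+\theta B$. In every case $Y\le F+\rho+\theta B$. Since $|Z'|\le|Z|$, for each $s$ there is $c(s)>0$ with
$$\mathbb EY\le\mathbb EF+\rho+C\theta-c(s)\big(\mathbb P(\text{reckless})-\mathbb P(|Z|>s)\big).\tag{12}$$
It follows that $\mathbb P(\text{reckless})=o(1)$.

**The remaining runs.** In a run that is not reckless, at most one of the first $q$ evaluations is extra. If there is one and it is not $x^*$, then every later evaluation is of a new type. This extra evaluation reveals either nothing, or one functional $\chi=\langle\lambda,W\rangle$ of the unexplored $W_j$, with $|\lambda|=1$.

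Call an evaluation *informed* if it is of a new type and follows exactly one extra evaluation, which revealed such a $\chi$. Call it *blind* if it follows at most one extra evaluation, which was $x^*$ or revealed nothing. Both properties are determined before the evaluation is made. In a run that is not reckless, every evaluation is blind or informed.

The two largest of $0,Z_1,\dots,Z_q$ differ by more than $2\theta B$, except with probability $o(1)$. By Cauchy–Schwarz, this exception and the reckless runs contribute $o(\theta)$. Writing $i_t$ for the type of evaluation $t$ and using (9),
$$\mathbb EY\le\mathbb EF+\theta+\theta\,\mathbb E\sum_{t\text{ blind}}(B_t)_++\theta\,\mathbb E\sum_{t\text{ informed}}B_t\mathbf 1\{Z_{i_t}=F\}+o(\theta).\tag{13}$$

Before a blind evaluation, the nonredundant observations have linearly independent $Z$-parts, taken from a fixed finite list. Their $W$-coefficients are $O(\theta)$. Each unexplored $W_j$ therefore has conditional mean $O(\theta)$, uniformly in $j$, and variance at most $1$. The first sum in (13) has expectation at most $k+O(\theta)$.

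Before an informed evaluation, all observations other than $\chi$ are masked by independent variables $Z_i$. The conditional mean of $W$ is thus $\lambda\chi+O(\theta)$. Since $\psi$ is even and convex,
$$\mathbb E[B_t\mid\text{past}]\le\psi(\chi)+O(\theta).$$
For an unsampled type $i$, the probability $\mathbb P(Z_i=F\mid\text{past},W)$ is a Lipschitz function of the sampled coordinates of $Z$. These are known up to $\theta B$, so this probability equals $\mathbb P(Z_i=F\mid\text{past})+O(\theta)$. The second sum in (13) therefore has expectation at most
$$\mathbb E\big[\psi(\chi)\,\mathbf 1\{Z_i=F\text{ for some }i\in I\}\big]+O(\theta).$$
Here $I$ is the set of types that are unsampled when $\chi$ is revealed, and is empty if this never happens.

Just before that evaluation, $\chi$ is normal with mean $O(\theta)$ and variance at most $1$. The same Lipschitz argument lets us replace $\psi(\chi)$ by $\beta$ in this upper bound. If $I$ is nonempty, the first evaluation of the policy had a type, which is deterministic and not in $I$. The bound is thus at most $\beta(q-1)\kappa+O(\theta)$. This proves (11).

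### D.3 Conclusion

Take $g=\mu$. Every $u_j$ returns zero, so for $J$ steps the main rule evaluates only these points.

In the end game, evaluating the remaining types has value at least $\mathbb EF-O(\theta)$, with expectations taken under the current posterior. Any extra evaluation makes the end game reckless with probability one. Along the realized path, the posterior moments of $Z$ and $B$ stay bounded, so (12) shows that this loses a constant.

For small $r$, the end game therefore makes no extra evaluation, and never evaluates $x^*$. Since $g(x^*)=\rho$ and $g\le0$ elsewhere, the regret after halving is $3r/2>r$. As $J\ge cr^{-ka}$, this proves the first claim.

For the second claim, let $g$ be the path with $Z_1=1$ and all other variables zero, so that $\|g-\mu\|_H\le1$. The first $J$ evaluations again return zero, while $\max g=1/2$ after halving. ∎

## Appendix E. Proof of Proposition 1

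Let $D(x)$ be the distance from $x$ to the design of $\mathcal D_t$. For $\nu<1$,
$$|h(x)-h(y)|\le C\|h\|_H|x-y|^\nu\quad(h\in H),\qquad cD(x)^\nu\le\sigma_t(x)\le CD(x)^\nu .$$
The same bounds hold for any other design. The upper bounds follow from $\|K(\cdot,x)-K(\cdot,y)\|_H\le C|x-y|^\nu$. The lower bound holds because $H$ is the Sobolev space of order $\nu+d/2$, in which a bump of height one and radius $s$ has norm $O(s^{-\nu})$.

We show that $G_t\ge cr_t$. Run any end-game policy under $P_t$, obtaining data $\mathcal D'$ with mean $h$. With probability at least $c$ its innovations have norm at most $1$, and then $\|h-g\|_H\le R+1$.

On this event, let $z$ be a fixed maximizer of $g$ if $M(\mathcal D')\le\max g$, and the best new point otherwise. In both cases the bounds above give
$$D(z)^\nu\ge cr_t,\qquad h(z)\ge M(\mathcal D')-CD(z)^\nu .$$
Within distance $D(z)/2$ of $z$, place points of $[0,1]^d$ spaced $cD(z)$ apart, one more than the number of new evaluations. One of them, $x$, is at distance at least $cD(z)/2$ from the design of $\mathcal D'$. By (2) with a large constant $s$,
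$$\alpha_1(x;\mathcal D')\ge cD(z)^\nu\ge cr_t .$$

In the sequential case, append $x$ to the policy. In the batch case, $x$ is one of $(q+1)^2$ deterministic points, and we evaluate first the one with the largest expected gain. Either way, one additional evaluation gains at least $cr_t$ in expectation. Hence $G_t\ge cr_t$.

By Lemma 4 and (1), some $t\le C\delta^{-d/\nu}L^C$ has $G_t\le C\delta L^C$. Since the regret is nonincreasing, the proposition follows. ∎
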